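\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Hn}[1]{\Vert #1\Vert_{\cH}}
\newcommand{\doe}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\HS}{\mathrm{HS}}

\title{Optimal estimation of the RKHS norm on a random design.\\ The Sobolev space case in every dimension.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
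\maketitle

\begin{abstract}
Confidence regions for a function observed without noise on a random design can be built from an estimate of its norm in a reproducing kernel Hilbert space (RKHS). We determine the best possible accuracy of this estimate, up to logarithmic factors, over H\"older balls of any smoothness. The result covers the periodic Sobolev RKHS of every order in every dimension, as well as $\cH^1(0,1)$. The optimal rate is polynomially faster than that of the Gram matrix estimator, and than that of any method using a deterministic design. It is governed by rare configurations of design points: clusters whose size grows with the smoothness on the line, close pairs or nearly collinear triples in the plane, and close pairs in higher dimension.
\end{abstract}

\section{Introduction}

Imagine that a function $f$ in a RKHS $\cH$ is known only through its exact values at $n$ independent uniform points $X_1,\dots,X_n$. How accurately do these values determine $\Hn{f}$? The question matters because this norm is the only unknown quantity in the error bound of kernel interpolation. Cs\'aji and Horv\'ath \cite{CH} built confidence regions from a Monte Carlo estimate of it in the Paley--Wiener space. Gamboa and Roustant \cite{GR} stated the reduction for any RKHS and treated $\cH^1(0,1)$ with a spectral $U$-statistic, whose confidence margin is at least of order $n^{-1/2}$. They identified norm estimation as the obstacle to going further, and suggested an estimator based on the inverse Gram matrix.

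We answer the question for the Sobolev space of order $s>d/2$ on the $d$-dimensional torus, when $f$ lies in a H\"older ball of smoothness $t>s$. Up to logarithms, the minimax error for $\Hn{f}^2$ is $n^{-\kappa}$, where
\begin{equation}\label{eq:kappa}
\kappa=\min\left\{2(t-s)\Big(\frac1d+\frac1\gamma\Big),\ \kappa_0+\frac12\right\},
\qquad \kappa_0=\frac{\min(t,\,2(t-s))}{d},
\end{equation}
and $\gamma$ is given in Table~\ref{tab:gamma}. Oscillations of $f$ can be measured down to the wavelength $n^{-1/d-1/\gamma}$, far below the typical spacing $n^{-1/d}$. The table also lists the configurations that reveal them.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\hline
Dimension & Smoothness & $\gamma$ & $k$ & Configuration\\ \hline
$d=1$ & $t-\lfloor t\rfloor\le 1/4$ & $4t-3\lfloor t\rfloor$ & $\lfloor t\rfloor$ & $k+1$ close points\\
 & $t-\lfloor t\rfloor> 1/4$ & $\lceil t\rceil$ & $\lceil t\rceil$ & $k+1$ close points\\
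$d=2$ & $t\le 5/3$ & $4t-2$ & $1$ & close pairs\\
 & $5/3<t<2$ & $t+3$ & $2$ & nearly collinear triples\\
 & $t\ge2$ & $4t-3$ & $2$ & nearly collinear triples\\
$d\ge3$ & any $t$ & $4t+d-4$ & $1$ & close pairs\\ \hline
\end{tabular}
\caption{The exponent $\gamma$. The optimal estimator uses groups of $k+1$ points.}
\label{tab:gamma}
\end{table}

With noisy observations, quadratic functionals have a classical theory, in which the rate is never faster than $n^{-1/2}$ \cite{BR,DN}. Without noise, the closest work is that of Wenzel, Tokmak and Fiedler \cite{WTF}. For $t\le 2s$ they bound the error of the Gram estimator by essentially $h^{2(t-s)}$, where $h$ is the fill distance, and they extrapolate along this rate. This corresponds to the exponent $\kappa_0$, and we always have $\kappa>\kappa_0$. For integration, random points improve the deterministic exponent by $1/2$ \cite{Ba}, and i.i.d.\ points achieve the whole improvement \cite{KNS}. For the norm they often achieve only part of it (Remark~\ref{rem:free}).

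Several of our ideas have antecedents. Close pairs of design points were used to estimate a regression variance in \cite{RLTV,SGWH}, and were combined with a correction at a coarser scale in \cite{AL,DMRW}. Squared differences of higher order are standard for Gaussian processes \cite{IL}. Our lower bound, like that of Aronow and Lopatto \cite{AL}, reduces to the size of polynomials that interpolate at random nodes. For smoothness above one, their nonparametric regime has $d>4$, and products of affine functions give the right exponent. In low dimension such products are far too large for our problem. The main difficulty is to prove that no configuration, with any number of points, does better than those of Table~\ref{tab:gamma}.

Section~\ref{s:frame} states the main result and derives confidence regions. Section~\ref{s:upper} constructs the estimator and Section~\ref{s:lower} proves its optimality. Section~\ref{s:interval} treats $\cH^1(0,1)$, and Section~\ref{s:concl} lists what remains open. Classical inequalities are collected in Appendix~A. The interpolation bounds are proved in Appendix~B.

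\section{General framework}\label{s:frame}

\subsection{Setting and main result}

Let $\T^d=\R^d/\Z^d$ and fix real numbers $t>s>d/2$. Denote by $c_\omega(f)$ the Fourier coefficients of a real function $f$ on $\T^d$. The space $\cH$ is defined by the norm
$$\Hn{f}^2=\sum_{\omega\in2\pi\Z^d}(1+|\omega|^2)^s|c_\omega(f)|^2 .$$
Its kernel $K$ is a periodic Mat\'ern kernel. Put $N=\lceil t\rceil$. The norm $\|f\|_{C^t}$ is the largest of the sup norms of the derivatives of order at most $N-1$ and the $(t-N+1)$-H\"older constants of those of order $N-1$. We work on
$$\cF=\{f:\ \|f\|_{C^t}\le1\},$$
which is bounded in $\cH$. For a ball of radius $L$, all errors are multiplied by $L^2$. The design $\doe=(X_1,\dots,X_n)$ is i.i.d.\ uniform on $\T^d$, and an estimator is a measurable function of $(\doe,f(\doe))$. The positive constants $c,C$ depend only on $(d,s,t)$ and may change from line to line.

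\begin{thm}[Minimax rate for the RKHS norm]\label{thm:main}
Let $\kappa$ be given by \eqref{eq:kappa}.
\begin{enumerate}
\item[(i)] For all $n\ge2$ there is an estimator $\widehat Q_n$ such that
$$\sup_{f\in\cF}\Big(\E\big(\widehat Q_n-\Hn{f}^2\big)^2\Big)^{1/2}\le b_n:=C\,n^{-\kappa}(\log n)^C.$$
\item[(ii)] For $n$ large enough, every estimator $\widehat Q$ satisfies
$$\sup_{f\in\cF}\p\Big(\big|\widehat Q-\Hn{f}^2\big|\ge n^{-\kappa}(\log n)^{-C}\Big)\ge\frac13 .$$
\end{enumerate}
\end{thm}

\subsection{Confidence regions}

Let $\hat f=K(\cdot,\doe)K(\doe,\doe)^{-1}f(\doe)$ be the interpolant of minimal norm, and let $V(x)=K(x,x)-K(x,\doe)K(\doe,\doe)^{-1}K(\doe,x)$. The Gram estimator is $\Hn{\hat f}^2=f(\doe)^\top K(\doe,\doe)^{-1}f(\doe)$. When $\Hn f$ is known, the sharp error bound is \cite{GW}
\begin{equation}\label{eq:GW}
|f(x)-\hat f(x)|\le z_*\sqrt{V(x)},\qquad z_*^2=\Hn{f}^2-\Hn{\hat f}^2=\Hn{f-\hat f}^2 .
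\end{equation}
Theorem~\ref{thm:main} tells us how closely $z_*$ can be matched from the data.

\begin{cor}
Let $\alpha\in(0,1)$, $B=\lceil8\log(1/\alpha)\rceil$ and $n'=\lfloor n/B\rfloor\ge2$. Let $\widetilde Q$ be a median of the estimators $\widehat Q_{n'}$ computed on $B$ disjoint blocks, and set $z_\alpha^2=\max(\widetilde Q+2b_{n'}-\Hn{\hat f}^2,0)$. For every $f\in\cF$, with probability at least $1-\alpha$,
$$\forall x\in\T^d,\quad |f(x)-\hat f(x)|\le z_\alpha\sqrt{V(x)},\qquad\text{and}\qquad z_*^2\le z_\alpha^2\le z_*^2+4b_{n'} .$$
Conversely, if $n$ is large and a statistic $z$ satisfies $z_*^2\le z^2\le z_*^2+b$ with probability at least $3/4$ for all $f\in\cF$, then $b\ge n^{-\kappa}(\log n)^{-C}$.
\end{cor}

\begin{proof}
Each block has error at most $2b_{n'}$ with probability at least $3/4$. By Hoeffding's inequality, so does the median with probability at least $1-e^{-B/8}$. Now use \eqref{eq:GW}. For the converse, apply Theorem~\ref{thm:main}(ii) to $z^2+\Hn{\hat f}^2$.
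\end{proof}

\subsection{The limits of the natural estimators}

The next bounds follow from Bakhvalov's method of hidden bumps \cite{Ba}. We fix once and for all a smooth $\varphi_0\ge0$, compactly supported in $(-\frac12,\frac12)^d$, with $\varphi_0(0)>0$.

\begin{prop}\label{prop:bumps}
Let $n$ be large. In each of the following cases, there is an $f\in\cF$ for which the error on $\Hn f^2$ is at least the stated amount with probability at least $1/3$.
\begin{enumerate}
\item[(a)] Any estimator on a deterministic design: $c\,n^{-\kappa_0}$.
\item[(b)] The Gram estimator on any random design: $c\,n^{-\kappa_0}$.
\item[(c)] Any estimator on any random design: $c\,n^{-\kappa_0-1/2}$.
\end{enumerate}
Here designs have $n$ points and are chosen before $f$ is observed.
\end{prop}

\begin{proof}
Split $\T^d$ into at least $2n$ cubes of side $h\asymp n^{-1/d}$, with centres $z_j$. The set $J$ of empty cubes has at least $n$ elements. Let $\phi_j=c\,h^t\varphi_0((\cdot-z_j)/h)$. By \eqref{eq:bump}, we can fix $c$ so that $f_\xi=\frac12+\sum_j\xi_j\phi_j\in\cF$ whenever all $|\xi_j|\le1$. The function $\phi=\sum_{j\in J}\phi_j$ satisfies $\langle1,\phi\rangle_\cH=\int\phi\asymp h^t$ and $\Hn\phi^2\asymp h^{2(t-s)}$. Comparing $\frac12$ with $\frac12+\phi$ gives (a).

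Now let the $\xi_j$ be i.i.d.\ uniform on $[-1,1]$, and obtain $\xi'$ by redrawing those with $j\in J$. The functions $f_\xi$ and $f_{\xi'}$ give the same data, and have the same law given the design.

For (b) with $t\le2s$, \eqref{eq:bump} gives $\Hn{f_\xi-f_{\xi'}}\ge ch^{t-s}$ with probability tending to one. One of the two functions is then at distance at least $ch^{t-s}/2$ from their common interpolant, and we use \eqref{eq:GW}. For $t>2s$, take $f=\frac12$. As $\hat f$ is orthogonal to $\phi$, we have $\Hn{f-\hat f}^2\ge\langle f,\phi\rangle_\cH^2/\Hn\phi^2\ge ch^{2s}\ge ch^t$.

For (c), condition on the design and expand
$$P:=\Hn{f_\xi}^2-\Hn{f_{\xi'}}^2=\sum_{j\in J}(\xi_j-\xi_j')\int\phi_j+\sum_{j\in J}(\xi_j^2-\xi_j'^2)\Hn{\phi_j}^2+P',$$
where $P'$ contains only products of two distinct variables. The three terms are orthogonal, so $(\E P^2)^{1/2}\ge c\sqrt n\,h^d(h^t+h^{2(t-s)})$. By \eqref{eq:CW}, $|P|\ge cn^{-\kappa_0-1/2}$ with probability at least $0.9$. Any estimator errs by at least $|P|/2$ on one of the two functions, which proves (c).
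\end{proof}

\section{A cluster estimator}\label{s:upper}

We prove Theorem~\ref{thm:main}(i). We may assume that $n$ is large and that two independent samples of size $n$ are available.

\subsection{Removing a pilot}

Choose $h=(C\log n/n)^{1/d}$ so that the first sample has fill distance at most $h$ with probability at least $1-n^{-2\kappa}$. The final estimator will be truncated to $[0,\sup_\cF\Hn f^2]$, so the complementary event can be neglected. We condition on such a first sample.

In a fixed finite $h^t$-net of $(\cF,\|\cdot\|_\infty)$, select an element $g$ that fits this sample within $h^t$. Let $g_h$ be its smoothed version from \eqref{eq:smooth}, and put $r=f-g_h$. By \eqref{eq:holder} and \eqref{eq:smooth},
\begin{equation}\label{eq:res}
\|r\|_\infty\le Ch^t,\qquad \|r\|_{C^a}\le Ch^{t-a}\quad(0<a\le t).
\end{equation}
The residual $r$ is observed on the second sample, and
\begin{equation}\label{eq:split}
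\Hn f^2=\Hn{g_h}^2+2\int r\,(1-\Delta)^sg_h+\Hn r^2 .
\end{equation}
The first term is known. We estimate the second by its empirical mean, whose standard deviation is at most $Cn^{-1/2}h^{\min(t,2(t-s))}\log n$ by \eqref{eq:smooth}. It remains to estimate $\Hn r^2$.

\subsection{A decomposition over scales}

Let $\psi$ be the Legendre polynomial of degree $N$ on $[0,1]$. For $\delta>0$ and $\theta\in[0,1]$, consider the random map
$$A(y)=z+\delta R\,(y_1,\theta y_2,\dots,\theta y_d),$$
where $z$ is uniform on $\T^d$ and $R$ is an independent uniform orthogonal matrix. It sends the unit cube to a box of length $\delta$ and width $\theta\delta$. Define
$$S_\delta=\E\Big(\int_{[0,1]^d}\psi(y_1)\,r(A(y))\,dy\Big)^2 .$$
Fix $\delta_0>0$ so small that $\delta_0[0,2N]^d$ has diameter below $1/4$. The next lemma is a version of Calder\'on's reproducing formula.

\begin{lem}\label{lem:calderon}
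There is a known function $w$, depending on $\theta$, such that, uniformly in $\theta$ and $\delta\le\delta_0$,
$$|w(\delta)|\le C\delta^{-2s},\qquad S_\delta\le C\delta^{2t},\qquad
\Big|\Hn r^2-\int_0^{\delta_0}w(\delta)S_\delta\frac{d\delta}\delta\Big|\le Ch^{2t}.$$
\end{lem}

\begin{proof}
The function $\psi(y_1)$ is orthogonal to all polynomials of degree below $N$. Taylor's formula therefore gives $S_\delta\le C\delta^{2t}$. By Parseval's identity, $S_\delta=\sum_\omega|c_\omega(r)|^2M(\delta|\omega|)$, where
$$M(\tau)=\E\Big|\int_{[0,1]^d}\psi(y_1)\exp\big(i\tau\,e\cdot(y_1,\theta y_2,\dots,\theta y_d)\big)dy\Big|^2\le C\min(1,\tau^{2N})$$
and $e$ is uniform on the unit sphere. For $0<\sigma\le s$, the integral $m_\sigma=\int_0^\infty\tau^{-2\sigma-1}M(\tau)d\tau$ is finite, positive and continuous in $\theta\in[0,1]$. Moreover
$$\int_0^{\delta_0}\delta^{-2\sigma}M(\delta|\omega|)\frac{d\delta}\delta=m_\sigma|\omega|^{2\sigma}+O(1).$$
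Since $(1+|\omega|^2)^s=\sum_{0\le j<s}\binom sj|\omega|^{2(s-j)}+O(1)$, we take $w(\delta)=\sum_{0\le j<s}\binom sj m_{s-j}^{-1}\delta^{-2(s-j)}$. The error is at most $C\int r^2\le Ch^{2t}$.
\end{proof}

\subsection{A $U$-statistic for each scale}

Let $1\le k\le N$. Draw independent uniform points $y^0,y^1$ in $[0,1]^d$ and $y^j$ in $[2j-2,2j-1]\times[0,1]^{d-1}$ for $2\le j\le k$. Denote their first coordinates by $u_0,\dots,u_k$. Given a function $F$, let $P$ be the polynomial of degree at most $k-2$ such that $P(u_j)=F(y^j)$ for $2\le j\le k$, with $P=0$ if $k=1$. Set
$$\pi(u)=\prod_{j=2}^k(u-u_j),\qquad F^*(y)=\frac{F(y)-P(y_1)}{\pi(y_1)},$$
$$T(F)=-\tfrac12\,(\psi\pi)(u_0)\,(\psi\pi)(u_1)\,\big(F^*(y^0)-F^*(y^1)\big)^2 .$$

\begin{lem}\label{lem:T}
We have $\E\,T(F)=\big(\int_{[0,1]^d}\psi(y_1)F(y)dy\big)^2$. Furthermore, for every univariate polynomial $p$ of degree below $k$, $|T(F)|\le C\max_j|F(y^j)-p(u_j)|^2$.
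\end{lem}

\begin{proof}
Expanding the square, the expectation over $y^0,y^1$ equals
$$\Big(\int\psi\pi F^*\Big)^2-\int\psi\pi\int\psi\pi (F^*)^2 .$$
The first claim follows because $\int\psi\pi=\int\psi P=0$. Next, $F^*(y^0)-F^*(y^1)$ is a linear form in the values $F(y^j)$. Its coefficients are bounded, since each $u_j$ with $j\ge2$ is at distance at least $1$ from the other nodes. It vanishes for $F(y)=p(y_1)$, since $F^*$ is then constant.
\end{proof}

We now take $k$ from Table~\ref{tab:gamma} and set
$$a=\min(k,t),\qquad \eps=n^{-1/\gamma},\qquad \theta=\begin{cases}\eps^{a-1}&\text{if }d=k=2,\\ 1&\text{otherwise.}\end{cases}$$
In every line of the table,
\begin{equation}\label{eq:balance}
n\,\theta\,\eps^{dk+4(t-a)}=1 .
\end{equation}
Let $q$ be the density of $(A(y^0),\dots,A(y^k))$ on $(\T^d)^{k+1}$, with $A$ independent of the $y^j$. Define
$$H(x_0,\dots,x_k)=q(x_0,\dots,x_k)\;\E\big[T(r\circ A)\,\big|\,A(y^j)=x_j,\ 0\le j\le k\big].$$
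This is a quadratic form in $r(x_0),\dots,r(x_k)$ with known coefficients. Let $\widehat S_\delta$ be its average over all ordered $(k+1)$-tuples of distinct points of the second sample. By Lemma~\ref{lem:T}, $\E\widehat S_\delta=S_\delta$.

\begin{lem}\label{lem:var}
If $\delta=h\tau\le\delta_0$ with $\tau\ge\eps$, then
$$\Var(\widehat S_\delta)^{1/2}\le C\,h^{2t}(n\theta)^{-1/2}\min(1,\tau)^{2a-dk/2}.$$
\end{lem}

\begin{proof}
We first show that $|H|\le CB^2q$, where $B=h^t\min(1,\tau)^a$. For $\tau\ge1$, apply Lemma~\ref{lem:T} with $p=0$. For $\tau<1$, let $p$ be the Taylor polynomial of degree $\lceil a\rceil-1$ of $u\mapsto r(A(u,0,\dots,0))$. By \eqref{eq:res}, its error along the axis is at most $Ch^t\tau^a$. If $d\ge2$, moving off the axis adds at most $Ch^t\theta\tau$, and $\theta\tau\le\tau^a$.

Next, every marginal of $q$ on $j$ coordinates is at most $C\theta^{-1}\delta^{-d(j-1)}$. Indeed, given $R$, one of the points is uniform and independent of the $y^i$. Each further point then has conditional density at most $\delta^{-d}\theta^{1-d}$. This proves the claim unless $d=k=2$ and $j=3$, where it gives $\theta^{-2}\delta^{-4}$. In that case the density given $R$ vanishes unless the first column of $R$ makes an angle at most $\theta$ with $x_2-x_0$. Averaging over $R$ gains the missing factor $\theta$.

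Two tuples with $j$ points in common thus give a covariance at most $CB^4\theta^{-1}\delta^{-d(j-1)}$, by the Cauchy--Schwarz inequality. They form a fraction at most $Cn^{-j}$ of all pairs of tuples. Summing over $1\le j\le k+1$ and using $n\delta^d\ge\tau^d$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Estimate $\Hn r^2$ by $\int_{h\eps}^{\delta_0}w(\delta)\widehat S_\delta\,d\delta/\delta$. By Lemma~\ref{lem:calderon}, the bias is at most $C(h\eps)^{2(t-s)}+Ch^{2t}$. The last term is negligible, since $2t/d>t/d+1/2\ge\kappa$. By Lemma~\ref{lem:var} and Minkowski's inequality, the standard deviation is at most
$$Ch^{2(t-s)}\int_\eps^\infty v(\tau)\frac{d\tau}\tau,\qquad v(\tau)=(n\theta)^{-1/2}\tau^{-2s}\min(1,\tau)^{2a-dk/2}.$$
As $v$ is a power of $\tau$ on $[\eps,1]$, the integral is at most $C(v(\eps)+v(1))\log n$. By \eqref{eq:balance}, $v(\eps)=\eps^{2(t-s)}$. If $d=k=2$, the power $2a-2-2s$ is negative and $v(1)\le v(\eps)$. Otherwise $v(1)=n^{-1/2}$. Adding the error on the middle term of \eqref{eq:split}, the total error is at most
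$$C\log n\,\big((h\eps)^{2(t-s)}+n^{-1/2}h^{\min(t,2(t-s))}\big)\le Cn^{-\kappa}(\log n)^C .\qedhere$$
\end{proof}

\begin{rem}[Independent points are not the best random design]\label{rem:free}
Suppose that we may place the clusters ourselves. Take $\theta=0$ and $k=N$, draw $\delta\le\delta_0$ with density proportional to $\delta^{-2s-1}\min(\delta,h)^{2t}$, and observe $r$ at the points $A(y^j)$. Since $|T(r\circ A)|\le C\min(\delta,h)^{2t}$, each cluster gives an unbiased estimate of $\int w S_\delta\,d\delta/\delta$ bounded by $Ch^{2(t-s)}$. With Proposition~\ref{prop:bumps}(c), the best exponent for random designs is therefore $\kappa_0+1/2$. If $d\ge2$ and $t\le2s$, for example, then $\gamma>4(t-s)$ and $\kappa_0<\kappa<\kappa_0+1/2$.
\end{rem}

\section{Optimality of the rate}\label{s:lower}

We prove Theorem~\ref{thm:main}(ii). By Proposition~\ref{prop:bumps}(c), we may assume that the minimum in \eqref{eq:kappa} is its first term. In particular,
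\begin{equation}\label{eq:regime}
2(t-s)/\gamma\le1/2 .
\end{equation}

\subsection{Two Gaussian priors}

Let $D=[-\frac12,\frac12]^d$, and let $\eps$ be a power of two with $n^{-1/\gamma}/2<\eps\le n^{-1/\gamma}$. A \emph{scale} is a power of two $\rho\in[\eps,\frac18]$, and its grid is $\mathcal G_\rho=\rho\Z^d\cap[-\frac14,\frac14]^d$. The \emph{cells} are the cubes $z+\eps[-\frac12,\frac12)^d$ with $z\in\mathcal G_\eps$. All variables $\xi,\xi'$ below are independent standard Gaussian.

Put $\varphi_1(y)=\varphi_0(y)\cos y_1$, $\varphi_2(y)=\varphi_0(y)\sin y_1$ and $\varphi_{j,z}=\varphi_j((\cdot-z)/\eps)$. The two signals are
$$F_0=\eps^t\sum_{z\in\mathcal G_\eps}\xi_z\varphi_{0,z},\qquad F_1=\eps^t\sum_{z\in\mathcal G_\eps}(\xi_z\varphi_{1,z}+\xi_z'\varphi_{2,z}).$$
They have the same variance at every point, but $F_1$ oscillates more. We hide them under a common mask. Let $\chi$ be smooth, equal to $1$ on $[-1,1]^d$ and compactly supported in $(-2,2)^d$. Set
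$$G(x)=\sum_{\rho}\sum_{w\in\mathcal G_\rho}\sum_{\beta\in\mathbb N^d}\xi_{\rho,w,\beta}\;\rho^t\,\chi_\beta\Big(\frac{x-w}\rho\Big),\qquad \chi_\beta(y)=4^{-|\beta|}y^\beta\chi(y).$$
This function is supported in $D$, and $\|\chi_\beta\|_{C^N}\le C(2/3)^{|\beta|}$.

Split $\T^d$ into $M=\lceil(n\log^3n)^{1/d}\rceil^d$ cubes of side $h=M^{-1/d}$. Under prior $i\in\{0,1\}$, on the cube with centre $x_c$,
$$f(x_c+hx)=(\log n)^{-2}h^t\big(G(x)+F_i(x)\big),\qquad x\in D,$$
with independent copies on different cubes. Let $\Upsilon=(\log n)^{-4}(h\eps)^{2(t-s)}$, so that $\Upsilon\ge n^{-\kappa}(\log n)^{-C}$.

\begin{lem}\label{lem:priors}
Under both priors, $\p(f\in\cF)\to1$ and $\Var(\Hn f^2)=o(\Upsilon^2)$. Moreover, $\E_1\Hn f^2-\E_0\Hn f^2\ge c\Upsilon$ for large $n$.
\end{lem}

\begin{proof}
Group the terms of the masks according to $\rho$, $\beta$ and the class of $w$ modulo $4\rho$. Group those of the signals according to $j$, counting them with $\rho=\eps$ and $\beta=0$. Each group is a sum of at most $(\rho h)^{-d}$ disjoint translates of one bump.

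By \eqref{eq:bump}, the expected $C^t$ norm of a group is at most $C(2/3)^{|\beta|}(\log n)^{-3/2}$. There are $O(\log n)$ scales, so $\E\|f\|_{C^t}\to0$.

Again by \eqref{eq:bump}, the covariance operator of a group in $\cH$ has norm at most $C(2/3)^{|\beta|}(\log n)^{-4}(\rho h)^{2(t-s)+d}$. Its rank is at most $(\rho h)^{-d}$. Summing Hilbert--Schmidt norms, the covariance operator $\mathcal S$ of $f$ satisfies
$$\Var(\Hn f^2)^{1/2}=\sqrt2\,\|\mathcal S\|_\HS\le C(\log n)^{-4}h^{2(t-s)}M^{-1/2}.$$
This is $o(\Upsilon)$, because $\eps^{2(t-s)}\ge cn^{-1/2}$ by \eqref{eq:regime}.

Finally, let $\delta=h\eps$. The torus carries at least $c\delta^{-d}$ cells. By a Riemann sum in the Fourier variable, each contributes to the difference of the means
$$(\log n)^{-4}\delta^{2(t-s)+d}\Big((2\pi)^{-d}\int_{\R^d}\big(|\omega+e_1|^{2s}-|\omega|^{2s}\big)|\widehat{\varphi_0}(\omega)|^2d\omega+o(1)\Big),$$
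where $e_1$ is the first basis vector. The integral is positive, since $|\widehat{\varphi_0}|^2$ is even and $|\cdot|^{2s}$ is strictly convex.
\end{proof}

\subsection{The cost of hiding a bump}

Let $X\subset D$ be finite. Call a cell \emph{crowded} if it contains at least two points of $X$. For a function $Z$, let $\Gamma_X(Z)$ be the smallest $\ell^2$ norm of a deterministic sequence $(\xi_{\rho,w,\beta})$ for which $G=Z$ on $X$. The following bound is the core of the paper. It is proved in Appendix~B.

\begin{prop}\label{prop:key}
Let $\ell=\log(1/\eps)\ge2$. For all $m\ge2$ and $j\in\{0,1,2\}$,
$$\int_{D^m}\ \sum_{z\ \mathrm{crowded}}\min\big(1,\eps^t\,\Gamma_X(\varphi_{j,z})\big)^4\,dX\le m!\,(C\ell)^m\,\eps^\gamma .$$
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Condition on the design. Let $X$ be the rescaled set of the $m$ points in one of the $M$ cubes. Discard those at which all the cut-offs $\chi((\cdot-w)/\rho)$ vanish, since $f=0$ there under both priors. On the remaining points, the covariance matrix $\Sigma$ of $G$ is invertible, because polynomials interpolate arbitrary data. Identifying functions with their vectors of values, we have $\Gamma_X(\varphi_{j,z})^2=\varphi_{j,z}^\top\Sigma^{-1}\varphi_{j,z}$.

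The covariance matrices $\Sigma_i$ of $G+F_i$ dominate $\Sigma$, and
$$\Sigma_1-\Sigma_0=\eps^{2t}\sum_z\big(\varphi_{1,z}\varphi_{1,z}^\top+\varphi_{2,z}\varphi_{2,z}^\top-\varphi_{0,z}\varphi_{0,z}^\top\big).$$
Only crowded cells contribute, because $\varphi_1^2+\varphi_2^2=\varphi_0^2$. There are at most $m/2$ of them. By \eqref{eq:hell}, the squared Hellinger distance between the two laws of the observations in this cube is at most
$$2\min\Big(1,\sum_{z\ \mathrm{crowded}}\sum_j\eps^{2t}\Gamma_X(\varphi_{j,z})^2\Big)^2\le3m\sum_{z\ \mathrm{crowded}}\sum_j\min\big(1,\eps^t\Gamma_X(\varphi_{j,z})\big)^4 .$$

Given the design, the cubes are independent, so squared Hellinger distances are subadditive. A cube contains $m$ points with probability at most $\lambda^m/m!$, where $\lambda=n/M\le(\log n)^{-3}$. These points are then independent and uniform. By Proposition~\ref{prop:key}, the squared Hellinger distance between the two laws of $(\doe,f(\doe))$ is at most
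$$9M\eps^\gamma\sum_{m\ge2}m\,(C\lambda\ell)^m\le C\lambda^{-1}(\lambda\log n)^2\longrightarrow0 .$$
Hence any test between the priors errs with probability at least $\frac12-o(1)$ under one of them. Apply this to the test that compares $\widehat Q$ with the midpoint of $\E_0\Hn f^2$ and $\E_1\Hn f^2$. By Lemma~\ref{lem:priors}, under one of the priors the event $\{f\in\cF,\ |\widehat Q-\Hn f^2|\ge c\Upsilon/4\}$ has probability at least $\frac12-o(1)$.
\end{proof}

\section{The standard Sobolev space $\cH^1(0,1)$}\label{s:interval}

We return to the space studied in \cite{GR}, with $\Hn f^2=\int_0^1(f^2+f'^2)$. No boundary condition is imposed.

\begin{cor}
Let $t>1$ and let $\cF$ be the unit ball of $C^t([0,1])$. Theorem~\ref{thm:main} holds in $\cH^1(0,1)$, with $\kappa$ replaced by
$$\kappa'=\begin{cases}\dfrac{4(t-1)(2t-1)}{4t-3}&\text{if }1<t\le5/4,\\[6pt] 3(t-1)&\text{if }5/4\le t\le3/2,\\ t&\text{if }t\ge3/2.\end{cases}$$
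\end{cor}

\begin{proof}
We have $\kappa'=\min(\kappa,t)$, where $\kappa$ corresponds to $d=s=1$. For the upper bound, select $g$ as before, extend it to a $2$-periodic function of bounded $C^t$ norm, and smooth it. Then \eqref{eq:res} holds on $[0,1]$. An integration by parts gives \eqref{eq:split} with the extra term $2[g_h'r]_0^1=O(h^t)$. Multiply $r$ by a smooth cut-off, equal to $0$ within distance $h$ of the endpoints and to $1$ beyond distance $2h$. The product is periodic, is observed, and satisfies \eqref{eq:res}. Its squared norm differs from $\Hn r^2$ by $O(h^{2t-1})=O(h^t)$, and we estimate it as in Section~\ref{s:upper}.

The lower bound with exponent $\kappa$ follows by restricting to periodic functions. For the exponent $t$, compare $x/4$ with $x/4-c\,b^t\varphi_0(x/b)$, where $b=1/(10n)$. They give the same data with probability at least $0.9$. Their squared norms differ by at least $\frac c2\varphi_0(0)b^t-O(b^{t+2})$.
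\end{proof}

For instance, the coefficient decay assumed in the derivative-free experiment of \cite{GR} places $f$ in a known ball of $C^t$ for every $t<4$. The confidence margin on $\Hn f^2$ can then be made $n^{-4+o(1)}$, instead of order $n^{-1/2}$.

\section{Conclusion and perspectives}\label{s:concl}

We have determined the exponent at which exact values on an i.i.d.\ design reveal a Sobolev RKHS norm. It also gives the optimal excess of a data-driven multiplier over the oracle multiplier in \eqref{eq:GW}. The Gram estimator is never optimal on H\"older balls, because it misses information carried by rare clusters of points.

Several questions remain. Our bounds differ by a power of $\log n$, and we have not computed constants suitable for small samples. The estimator uses the smoothness and the radius of the H\"older ball. On domains of dimension $d\ge2$, boundary terms appear and may change the rate, as they do on the interval. Finally, it would be interesting to describe how the exponents move towards those of \cite{BR,DN} as a small noise is added.

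\subsection*{Appendix A. Classical inequalities}

\paragraph{H\"older norms.} If $0<a<b$ and $X$ has fill distance at most $h$, then
\begin{equation}\label{eq:holder}
\|F\|_{C^a}\le C\|F\|_\infty^{1-a/b}\|F\|_{C^b}^{a/b},\qquad \|F\|_\infty\le C\big(h^t\|F\|_{C^t}+\max_X|F|\big).
\end{equation}
The second inequality follows from local polynomial reproduction \cite[Chapter 3]{We}.

\paragraph{Smoothing.} Let $\Phi$ be smooth, even, compactly supported and equal to $1$ near $0$. For $g\in\cF$ and $h\le1$, define $g_h$ by $c_\omega(g_h)=\Phi(h\omega)c_\omega(g)$. Then
\begin{equation}\label{eq:smooth}
\|g_h\|_{C^t}\le C,\quad\|g-g_h\|_\infty\le Ch^t,\quad\|(1-\Delta)^sg_h\|_\infty\le Ch^{\min(0,t-2s)}\log\tfrac2h .
\end{equation}
The last bound is the sum of Bernstein's inequalities over dyadic frequency blocks.

\paragraph{Sums of bumps.} Let $\varphi\ne0$ be smooth and supported in $[-2,2]^d$. If $\delta<1/4$ and the terms of $F=\sum_ja_j\varphi((\cdot-z_j)/\delta)$ have disjoint supports, then
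\begin{equation}\label{eq:bump}
\|F\|_{C^t}\le C\|\varphi\|_{C^N}\,\delta^{-t}\max_j|a_j|,\qquad
c_\varphi\le\frac{\Hn F^2}{\delta^{d-2s}\sum_ja_j^2}\le C\|\varphi\|_{C^N}^2 .
\end{equation}
For integer orders these bounds follow from the disjointness of the supports. The H\"older bound then follows from \eqref{eq:holder}. The logarithm of a Sobolev norm is convex in the order. This gives the upper bound from the orders $0$ and $N$, and the lower bound from the orders $N$ and $N+1$.

\paragraph{Anti-concentration \cite{CW}.} If $P$ is a nonzero polynomial of degree at most two in a vector uniform on a cube of any dimension, then, with an absolute constant $C$,
\begin{equation}\label{eq:CW}
\p\big(|P|\le\eta\,(\E P^2)^{1/2}\big)\le C\sqrt\eta\qquad(\eta>0).
\end{equation}

\paragraph{Gaussian laws.} If $\Sigma_0,\Sigma_1\succeq\Sigma\succ0$, the squared Hellinger distance between $\mathcal N(0,\Sigma_0)$ and $\mathcal N(0,\Sigma_1)$ is at most
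\begin{equation}\label{eq:hell}
\min\big(2,\ \|\Sigma^{-1/2}(\Sigma_1-\Sigma_0)\Sigma^{-1/2}\|_\HS^2\big).
\end{equation}
Indeed, with $E=\Sigma_1-\Sigma_0$, the two Kullback--Leibler divergences add up to $\frac12\mathrm{tr}(\Sigma_0^{-1}E\Sigma_1^{-1}E)\le\frac12\mathrm{tr}(\Sigma^{-1}E\Sigma^{-1}E)$.

\subsection*{Appendix B. Upper bounds on the interpolation cost}

We prove Proposition~\ref{prop:key}, and denote its left-hand side by $I$. Constants do not depend on $m$ or $\eps$, and powers of $m$ are absorbed in $C^m$. Write $Z=\varphi_{j,z}$. This function is supported in the cell of $z$, and its derivatives of order $i$ are $O(\eps^{-i})$.

For a polynomial $P=\sum P_\beta x^\beta$ on $\R^d$ with complex coefficients, put $\|P\|=\sum4^{|\beta|}|P_\beta|$. This norm is submultiplicative. It induces a norm on the functions on $X$,
$$\Lambda_X(F)=\inf\{\|P\|:\ P=F\text{ on }X\}.$$

Let $\rho$ be a scale and let $w\in\mathcal G_\rho$ be nearest to $z$. The cut-off $\chi((\cdot-w)/\rho)$ equals $1$ on the cell of $z$, and vanishes outside the open ball $B(z,3\sqrt d\rho)$. If a real polynomial $P$ equals $Z$ at the points of $X$ in this ball, its product with the cut-off equals $Z$ on all of $X$. Hence $\Gamma_X(Z)\le\rho^{-t}\|P(w+\rho\,\cdot)\|$. Taking real parts and $\rho=1/8$, we get
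\begin{equation}\label{eq:global}
\Gamma_X(Z)\le8^t\Lambda_X(Z).
\end{equation}
Now let $\eps\le\varrho\le d$ and $b\ge1$. Suppose that $P$ has degree at most $N$, equals $Z$ on $X\cap B(z,\varrho)$, and is bounded by $b$ on $B(z,\varrho)$. Taking the largest scale $\rho\le\varrho/(3\sqrt d)$, we get
\begin{equation}\label{eq:local}
\min(1,\eps^t\Gamma_X(Z))\le C\,b\,(\eps/\varrho)^t .
\end{equation}
If $\varrho<3\sqrt d\eps$ there is no such scale, but then \eqref{eq:local} holds trivially, without any $P$.

\subsubsection*{The line}

Let $k=\lfloor t\rfloor$ and $\rho(x)=\max(\eps,|x-z|)$. For a set $S$ of at most $k+1$ nodes, the divided difference of $Z$ satisfies
$$|Z[S]|\le C\eps\prod_{x\in S}\rho(x)^{-1}.$$
This is clear if all nodes are within $2\eps$ of $z$, or if none is in the cell. Otherwise $S$ contains a node $x$ in the cell and a node $x'$ with $|x-x'|\ge\rho(x')/2\ge\rho(x)/2$. The bound then follows by induction from $Z[S]=(Z[S\setminus x]-Z[S\setminus x'])/(x'-x)$.

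Let the cell be crowded. Order the points $x_0,x_1,\dots$ by distance to $z$, and put $\rho_i=\rho(x_i)$, with $\rho_i=1$ for $i\ge m$. Let $\varrho=\rho_{k+1}$. By Newton's formula, the interpolant at $x_0,\dots,x_k$ (or at all points, if $m\le k$) is bounded on $B(z,\varrho)$ by $C\prod_{i=1}^k(\varrho/\rho_i)$. So \eqref{eq:local} gives
$$\min(1,\eps^t\Gamma_X(Z))^4\le C\eps^{4t}\rho_{k+1}^{-4(t-k)}\prod_{i=1}^k\rho_i^{-4}.$$
There are at most $m^{k+2}$ ways to choose the labels. Integrating $x_0$ over the cell and summing over $z$ gives at most $1$. Each of $x_1,\dots,x_k$ gives $C\eps^{-3}$, and $x_{k+1}$ gives $C\ell\,\eps^{\min(0,1-4(t-k))}$. Thus $I\le C^m\ell\,\eps^{\min(4t-3k,\,k+1)}=C^m\ell\,\eps^\gamma$.

\subsubsection*{The plane, for $t<2$}

Here $t>1$. Take two points $x_0,x_1$ in the crowded cell. Let $x_2,x_3$ be the nearest and second nearest to $z$ among the others. For $i=2,3$ put $\rho_i=\max(\eps,|x_i-z|)$, with $\rho_i=2$ for $i\ge m$, and $a_i=(\eps/\rho_i)^{t-1}$. Let $\vartheta$ be the sine of the angle between $x_1-x_0$ and $x_2-x_0$, taken positive, with $\vartheta=1$ if $m=2$.

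There is an affine interpolant of $Z$ at $x_0,x_1$ with slope at most $C/\eps$. There is one at $x_0,x_1,x_2$ with slope at most $C/(\eps\vartheta)$. Using \eqref{eq:local} with $\varrho=\rho_2$ and with $\varrho=\rho_3$,
$$\min(1,\eps^t\Gamma_X(Z))\le C\min(a_2,a_3/\vartheta).$$
In polar coordinates around $x_0$, the fourth power of this bound has integral at most $C\eps^2a_2^3a_3$ as $x_1$ ranges over the cell. Moreover $\int_Da_3\,dx_3\le C\eps^{t-1}$ and $\int_Da_2^3\,dx_2\le C\ell\,\eps^{\min(3t-3,2)}$. Treating $x_0$, $z$ and the labels as before, $I\le C^m\ell\,\eps^{\min(4t-2,\,t+3)}=C^m\ell\,\eps^\gamma$.

\subsubsection*{Lagrange polynomials on average}

From now on $d\ge2$. For $Y\subset D$ with fewer than $m$ points and $x\in D\setminus Y$, define
$$\Pi_Y(x)=\prod_{y\in Y}|x-y|,\qquad L_Y(x)=\Lambda_{Y\cup\{x\}}(\mathbf 1_{\{x\}}),\qquad \nu_Y=\Pi_YL_Y^2 .$$
A product of affine functions gives $L_Y\le C^m/\Pi_Y$. The next lemma says that, on average, $\Pi_Y$ can be replaced by about its square root, wherever the points of $Y$ lie.

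\begin{lem}\label{lem:avg}
For every ball $B$ of radius $\varrho$, we have $\int_{B\cap D}\nu_Y(x)\,dx\le C^m\varrho^{d-1}$.
\end{lem}

\begin{proof}
Fix orthonormal vectors $e,e'$ and write $u=e\cdot x$, $v=e'\cdot x$. We use a recursion from rational interpolation (see \cite{BL}). Start from the pair $(q_1,q_2)=(1,v)$. For each $y\in Y$ in turn, rotate the pair so that $q_1(y)=0$, then multiply $q_2$ by $u-e\cdot y$. We obtain real polynomials $q_i=A_i(u)+vB_i(u)$ that vanish on $Y$ and satisfy
$$\|q_i\|\le C^m,\qquad A_1B_2-A_2B_1=\prod_{y\in Y}e\cdot(x-y).$$
Hence $L_Y^2\le C^m/(q_1^2+q_2^2)$. For fixed $u$,
$$\int_\R\frac{dv}{q_1^2+q_2^2}=\frac\pi{|A_1B_2-A_2B_1|}.$$
Integrating first along the lines of direction $e'$ gives
$$\int_{B\cap D}L_Y(x)^2\prod_{y\in Y}|e\cdot(x-y)|\,dx\le C^m\varrho^{d-1}.$$
Now average over $e$ uniform on the sphere. The logarithm of the modulus of a coordinate of $e$ is integrable, so Jensen's inequality gives $\E\prod_y|e\cdot(x-y)|\ge c^m\Pi_Y(x)$.
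\end{proof}

\subsubsection*{Dimension at least three}

We combine two bounds. First, $\Lambda_X(Z)\le C\sum_xL_{X\setminus x}(x)$, where $x$ runs over the points in the cell. Second, for any such $x$ and $Y=X\setminus x$, we have on $X$
$$Z=Z(x)+\sum_{y\in Y}(Z(y)-Z(x))\mathbf 1_{\{y\}},\qquad |Z(y)-Z(x)|\le\frac{C|x-y|}{\eps+|x-y|}.$$
This gives $\Lambda_X(Z)\le C^m\sum_{y\in Y}(\eps+|x-y|)^{-1}\Pi_{Y\setminus y}(y)^{-1}$, the constant term being absorbed in the sum. In a crowded cell, $1\le(\sqrt d\,\eps/\dist(x,Y))^{d-3}$. Multiplying the squares of the two bounds,
$$\sum_{z\ \mathrm{crowded}}\Lambda_X(Z)^4\le C^m\eps^{d-3}\sum_{x\in X}\sum_{y\in Y}\frac{\nu_Y(x)\,\dist(x,Y)^{3-d}}{\Pi_Y(x)\,(\eps+|x-y|)^2\,\Pi_{Y\setminus y}(y)^2}.$$

We integrate each term in $x$ first. Decompose $\R^d\setminus Y$ into Whitney cubes $Q$, for which $\mathrm{diam}\,Q\le\dist(Q,Y)\le4\,\mathrm{diam}\,Q$ \cite[Chapter VI]{St}. Those that meet $D$ lie in a fixed ball $D'$. On each cube, the factor multiplying $\nu_Y$ varies by a ratio at most $C^m$. By Lemma~\ref{lem:avg}, $\int_{Q\cap D}\nu_Y\le C^m\int_Q\dist(x,Y)^{-1}dx$. With \eqref{eq:global} and $a=|x-y|$, we obtain
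$$I\le C^m\eps^{4t+d-3}\int_{(D')^m}\frac{\dist(x,Y)^{2-d}}{a\,(\eps+a)^2}\prod_{y'\in Y\setminus y}\frac1{|x-y'|\,|y-y'|^2}\;dx\,dY .$$
Now use $\dist(x,Y)^{2-d}\le a^{2-d}+\sum_{y'}|x-y'|^{2-d}$, together with
$$\int_{D'}\frac{dy'}{|x-y'|\,|y-y'|^2}\le C\log\frac Ca,\qquad\int_{D'}\frac{dy'}{|x-y'|^{d-1}|y-y'|^2}\le\frac Ca\le Ca^{2-d}.$$
In polar coordinates for $y-x$, this gives
$$I\le C^m\eps^{4t+d-3}\int_0^{\mathrm{diam}\,D'}\frac{\log^m(C/a)}{(\eps+a)^2}\,da\le m!\,(C\ell)^m\eps^{4t+d-4}.$$
For the last step, split at $a=\eps$ and use $\int_0^1(1+\log(1/u))^mdu\le e\,m!$.

\subsubsection*{The plane, for $t\ge2$}

Identify $\R^2$ with $\mathbb C$. We will write $Z$ as a superposition of Cauchy kernels. For $\zeta\in D\setminus X$, put
$$k_\zeta(x)=\frac1{x-\zeta},\qquad W_X=\Lambda_X(k_\zeta),\qquad r_x=|x-\zeta|.$$
We interpolate $k_\zeta$ by Newton's formula at some of the points, and by Lagrange polynomials at the others. A maximum cut selects the two groups.

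\begin{lem}\label{lem:cut}
For every nonempty $X\subset D$ with at most $m$ points,
$$W_X^2\le C^m\prod_{y\in X}r_y^{-1}\ \Big(1+\sum_{x\in X}\frac{\nu_{X\setminus x}(x)}{r_x}\Big).$$
\end{lem}

\begin{proof}
Choose signs $\sigma_a=\pm1$ on $X\cup\{\zeta\}$ that maximize the product of $|a-b|^{\sigma_a\sigma_b}$ over all pairs $\{a,b\}$. We may assume $\sigma_\zeta=1$. The product does not increase if we flip the sign of $\zeta$, nor if we flip those of $\zeta$ and of a point $x$ with $\sigma_x=-1$. Therefore
\begin{equation}\label{eq:flip}
\prod_{y\in X}r_y^{\sigma_y}\ge1,\qquad\prod_{y\in X\setminus x}\Big(\frac{|x-y|}{r_y}\Big)^{\sigma_y}\le1\quad\text{if }\sigma_x=-1 .
\end{equation}
Let $X_+=\{y\in X:\sigma_y=1\}$ and $p(x)=\prod_{y\in X_+}(x-y)/(\zeta-y)$. Write $k_\zeta=(1-p)k_\zeta+pk_\zeta$. The first term is a polynomial. Telescoping $\prod(\zeta-y)-\prod(x-y)$ and using \eqref{eq:flip},
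$$\|(1-p)k_\zeta\|^2\le C^m\prod_{y\in X_+}r_y^{-2}=C^m\prod_{y\in X}r_y^{-1-\sigma_y}\le C^m\prod_{y\in X}r_y^{-1}.$$
The second term vanishes on $X_+$, so $\Lambda_X(pk_\zeta)\le\sum_{x\in X\setminus X_+}|p(x)|L_{X\setminus x}(x)/r_x$. For these $x$, \eqref{eq:flip} gives
$$|p(x)|^2=\prod_{y\in X\setminus x}\Big(\frac{|x-y|}{r_y}\Big)^{1+\sigma_y}\le r_x\,\Pi_{X\setminus x}(x)\prod_{y\in X}r_y^{-1}.$$
The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

To pass from the second moment to the fourth, we bound one factor $W_X^2$ after deleting the point over which the other is averaged. This device comes from the proof of Minami's estimate in \cite{CGK}.

\begin{lem}\label{lem:fourth}
Let $\eta=1/\ell$ and $m\ge2$. For every $\zeta\in D$,
$$\int_{D^m}\dist(\zeta,X)^{5+\eta}\,W_X^4\,dX\le m!\,(C\ell)^m .$$
\end{lem}

\begin{proof}
Put $U_Y(x)=r_x^2+r_x\nu_Y(x)$. By Lemma~\ref{lem:cut},
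\begin{equation}\label{eq:first}
W_X^2\le C^m\prod_{y\in X}r_y^{-1}\ \sum_{x\in X}r_x^{-2}U_{X\setminus x}(x).
\end{equation}
For $x\in X$, the identity $k_\zeta=\big(1-(\cdot-x)k_\zeta\big)/(x-\zeta)$ shows that $W_X\le C(1+W_{X\setminus x})/r_x$. Applying \eqref{eq:first} to $X\setminus x$, we get
\begin{equation}\label{eq:second}
W_X^2\le C^m\,r_x^{-1}\prod_{y\in X}r_y^{-1}\ \sum_{x'\in X\setminus x}r_{x'}^{-2}U_{X\setminus\{x,x'\}}(x').
\end{equation}
Multiply the term $x$ of \eqref{eq:first} by \eqref{eq:second}. Since $\dist(\zeta,X)^{5+\eta}\le r_x^3r_{x'}^2\prod_yr_y^{\eta/m}$,
$$\dist(\zeta,X)^{5+\eta}W_X^4\le C^m\sum_{x\ne x'}U_{X\setminus x}(x)\,U_{X\setminus\{x,x'\}}(x')\prod_{y\in X}r_y^{-2+\eta/m}.$$
By Lemma~\ref{lem:avg}, the integral of $U_Y$ over $D\cap\{\varrho/2<r_x\le\varrho\}$ is at most $C^m\varrho^2$. Summing over dyadic $\varrho\le2$,
$$\int_DU_Y(x)\,r_x^{-2+\eta/m}dx\le C^m\,m\ell,\qquad\text{uniformly in }Y.$$
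We integrate each term first in $x$, then in $x'$. Each remaining point contributes at most $Cm\ell$. The total is at most $(Cm\ell)^m$, and $m^m\le e^mm!$.
\end{proof}

By the Cauchy--Pompeiu formula, $Z=\pi^{-1}\int\bar\partial Z(\zeta)\,k_\zeta\,d\zeta$, where $d\zeta$ is the area measure. Denoting the cell of $z$ by $Q_z$, we deduce that $\Lambda_X(Z)\le C\eps^{-1}\int_{Q_z}W_X\,d\zeta$. As $(5+\eta)/3\le11/6$,
$$\int_{Q_z}\dist(\zeta,X)^{-(5+\eta)/3}d\zeta\le Cm\,\eps^{(1-\eta)/3}.$$
H\"older's inequality then gives
$$\Lambda_X(Z)^4\le Cm^3\eps^{-3-\eta}\int_{Q_z}\dist(\zeta,X)^{5+\eta}\,W_X^4\,d\zeta .$$
Sum over the disjoint cells, integrate over $X$, and note that $\eps^{-\eta}=e$. By \eqref{eq:global} and Lemma~\ref{lem:fourth}, $I\le m!\,(C\ell)^m\eps^{4t-3}$. This completes the proof of Proposition~\ref{prop:key}. \qed

\end{document}
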